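# NONLINEAR SECOND QUANTIZATION AND EXTENSION THEOREMS OF KIRSZBRAUN–MINTY TYPE IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first prove that every nonexpansive mapping from a subset of a Gaussian space into a Gaussian space extends to an order preserving mapping between the surrounding $L^1$ spaces which is nonexpansive in all $L^p$ norms at once. Next, for $1<p<\infty$, $p\ne2$, we determine the closed subspaces $Y$ of a real $L^p$ space such that every nonexpansive mapping from a subset of $Y$ into $Y$ extends to a nonexpansive self-mapping of $L^p$. If $p$ is not an even integer, they are exactly the subspaces isometric to Hilbert spaces. If $p=4,6,\dots$, a rotation invariance is needed in addition. Further, we show that every monotone operator in a fixed Gaussian copy of $\ell^2$ in $L^p[0,1]$, $1\le p<\infty$, has an m-accretive extension. Finally, we extend metric projections in Gaussian spaces to sunny nonexpansive retractions of $L^p$.

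*2020 Mathematics Subject Classification*: 47H09, 47H06, 46B04, 60G15.

*Key words and phrases*: Nonexpansive mapping, Extension theorem, Accretive operator, Resolvent, Gaussian space, Polarization.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive Banach space with duality mapping $J$. Takahashi and Yao [28] study four resolvents side by side. The first is the resolvent $(I+rA)^{-1}$ of an m-accretive operator. The others are the metric, relative and generalized resolvents
$$(I+rJ^{-1}A)^{-1},\qquad (J+rA)^{-1}J,\qquad (I+rBJ)^{-1}$$
of maximal monotone operators $A\subset E\times E^*$ and $B\subset E^*\times E$. These lead, in the same order, to four classes of mappings $T:D\to E$, where $D\subset E$:
$$\langle x-Tx-(y-Ty),\,J(Tx-Ty)\rangle\ge0,\tag{1.1}$$
$$\langle Tx-Ty,\,J(x-Tx)-J(y-Ty)\rangle\ge0,\tag{1.2}$$
$$\langle Tx-Ty,\,Jx-JTx-(Jy-JTy)\rangle\ge0,\tag{1.3}$$
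$$\langle x-Tx-(y-Ty),\,JTx-JTy\rangle\ge0.\tag{1.4}$$

Every mapping in one of the last three classes is a restriction of a resolvent of the corresponding kind; see [3] and the proof of Theorem 6.3. The first class behaves differently. In a Hilbert space, every nonexpansive mapping extends to the whole space (Kirszbraun [19]) and every accretive operator extends to an m-accretive one (Minty [22]). But Kirszbraun's theorem holds in no other strictly convex space (Schönbeck [26]), and Minty's theorem also fails in general Banach spaces; see Cernès [13].

We ask how much of the Hilbert space theory survives inside such a space. Say that a closed subspace $Y$ of a Banach space $E$ has the *Kirszbraun property in $E$* if every nonexpansive mapping from a subset of $Y$ into $Y$ extends to a nonexpansive mapping of $E$ into $E$.

The natural candidates in $L^p$ are the subspaces of Gaussian variables. The usual methods, however, lose a constant. For $p\neq2$, there is no nonexpansive retraction onto such a subspace of dimension at least two. For $p=1$ and infinite dimension, there is not even a Lipschitz retraction. The extension theorems of Ball [5] and of Naor, Peres, Schramm and Sheffield [23], for mappings from $L^p$ to $L^q$ with $1<q\le2\le p<\infty$, also hold only up to a constant. *Linear* contractions between Gaussian spaces do extend without loss, by second quantization; see Nelson [24] and Janson [18]. The formula for that extension uses the adjoint operator, so it has no meaning for a nonlinear mapping.

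We show that linearity is not needed. First, every nonexpansive mapping between subsets of Gaussian spaces has one extension to $L^1$ which preserves order and expectation and is nonexpansive in all $L^p$ norms (Theorem 4.2). Nelson's hypercontractivity theorem carries over with the same sharp constant (Theorem 4.3). Next, we find all subspaces of $L^p$, $1<p<\infty$, $p\ne2$, with the Kirszbraun property (Theorem 5.3). When $p$ is not an even integer, they are precisely the Hilbert subspaces. Further, we prove Minty's extension theorem for a fixed Gaussian subspace of $L^p[0,1]$ (Theorem 6.2). Thus, for $1<p<\infty$, a firmly nonexpansive mapping in that subspace is a restriction of all four resolvents. Finally, we treat projections, and show that alternating conditional expectations with respect to a $\sigma$-algebra and a $\sigma$-lattice need not converge in probability.

## 2. Preliminaries

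All spaces are real. The Euclidean norm and inner product are written $|x|$ and $x\cdot y$. A mapping is nonexpansive if its Lipschitz constant is at most one. A retraction $Q$ of a Banach space is sunny if $Q(Qx+t(x-Qx))=Qx$ for all $x$ and all $t\ge0$.

Operators are identified with their graphs. An operator $B\subset E\times E$ is accretive if
$$\|u-u'\|\le\|u-u'+r(v-v')\|$$
for all $(u,v),(u',v')\in B$ and $r>0$. It is m-accretive if, in addition, $I+rB$ is onto for one, equivalently for every, $r>0$; see [27].

Let $P$ be a probability measure and let $\mathbb E$ denote expectation. A *Gaussian space* is a closed subspace $G$ of $L^2(P)$ consisting of centered normal variables. For $x\in G$ and $1\le p<\infty$, we have $\|x\|_p=c_p\|x\|_2$, where $c_p$ is the $L^p$ norm of a standard normal variable. So, nonexpansiveness between subsets of Gaussian spaces does not depend on $p$.

For $f\in L^1(P)$ and $g\in L^1(P')$, we write $g\prec f$ if
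$$\mathbb E\,\Phi(g)\le\mathbb E\,\Phi(f)$$
for every convex Lipschitz function $\Phi:\mathbb R\to\mathbb R$. By monotone convergence, the inequality then holds for every convex $\Phi$. In particular, $\mathbb Eg=\mathbb Ef$ and $\|g\|_p\le\|f\|_p$ for $1\le p\le\infty$. Also, $f\ge0$ implies $g\ge0$. The set
$$O(f)=\{g\in L^1(P'):g\prec f\}$$
is closed and convex. It is uniformly integrable, because $\mathbb E(|g|-c)^+\le\mathbb E(|f|-c)^+$ for all $c$. Hence it is weakly compact.

We call $\Gamma:L^1(P)\to L^1(P')$ a *Markov mapping* if
$$\Gamma f-\Gamma g\prec f-g,\qquad\forall f,g\in L^1(P).\tag{2.1}$$
This is a conservative form of the complete contractions of Bénilan and Crandall [6]. Compositions of Markov mappings are Markov. A Markov mapping preserves order, commutes with the addition of constants, and is nonexpansive in every $L^p$ norm. If it sends one centered normal variable to another, then it preserves expectations and maps $L^p$ into $L^p$ for all $p<\infty$.

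Let $\gamma_a$ be the standard Gaussian measure on $\mathbb R^a$, and put $\ell_x(\omega)=x\cdot\omega$. For a linear mapping $M:\mathbb R^a\to\mathbb R^b$ with $\|M\|\le1$, define
$$(U_Mf)(\eta)=\int f\big(M^{T}\eta+(I-M^{T}M)^{1/2}\zeta\big)\,d\gamma_a(\zeta).\tag{2.2}$$
Under $\gamma_b\otimes\gamma_a$, the argument of $f$ has law $\gamma_a$. By Jensen's inequality, $U_M:L^1(\gamma_a)\to L^1(\gamma_b)$ is Markov. Clearly, $U_M\ell_x=\ell_{Mx}$.

We shall use the following known results.

**Theorem 2.1.** (Nelson [24]). *Let $1<p\le q<\infty$ and $\rho=\sqrt{(p-1)/(q-1)}$. Then $\|U_{\rho I}f\|_q\le\|f\|_p$ for all $f\in L^p(\gamma_a)$.*

**Theorem 2.2.** (Lindenstrauss; see [7, Theorem 7.2]). *Let $S$ be a Lipschitz mapping of a Banach space $E$ into a reflexive Banach space. If $S$ is linear on a closed subspace $Z$, then $S|_Z$ has a linear extension to $E$ whose norm is at most the Lipschitz constant of $S$.*

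**Theorem 2.3.** (Andô [2], Bernau and Lacey [8], Lamperti [20]). *Let $1\le p<\infty$ and $p\ne2$. Then the following hold:*

(1) *the range of a contractive linear projection in an $L^p$ space is linearly isometric to an $L^p$ space;*

(2) *a linear isometry of one $L^p$ space into another preserves disjointness of supports.*

**Theorem 2.4.** (Ficken [15]). *A norm comes from an inner product if $\|x\|=\|y\|$ implies $\|ax+by\|=\|bx+ay\|$ for all $a,b\in\mathbb R$.*

**Theorem 2.5.** (See Neyman [25]). *Suppose that $1\le p<\infty$ and $p$ is not an even integer. Then a finite symmetric Borel measure $m$ on $S^{n-1}$ is determined by the function $a\mapsto\int|a\cdot\theta|^p\,dm(\theta)$ on $\mathbb R^n$.*

Theorems 2.2 and 2.3 give the statement about nonexpansive retractions in Section 1. The statement for $p=1$ follows from Theorem 2.2, since $L^1$ has no complemented reflexive subspace of infinite dimension.

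## 3. Folding Mappings

A *fold* of $\mathbb R^n$ fixes a closed half-space and reflects its complement in the boundary hyperplane. A *folding mapping* is a finite composition of folds and affine nonexpansive mappings between Euclidean spaces. The intermediate dimensions are arbitrary.

In this section, we show that every strict contraction of a finite set is a restriction of a folding mapping. A related theorem of Brehm [10] gives a piecewise isometric extension, but we need a factorization into single folds. The linear interpolation of squared distances in the next proof is a classical device; see Alexander [1].

**Lemma 3.1.** *Let $(u_0,\dots,u_n)$ and $(v_0,\dots,v_n)$ be affinely independent families in $\mathbb R^n$ such that $|v_i-v_j|\le|u_i-u_j|$ for all $i,j$. Then some folding mapping sends each $u_i$ to $v_i$.*

*Proof.* Consider symmetric arrays $d=(d_{ij})_{0\le i,j\le n}$ with zero diagonal. Such an array consists of the squared distances of an affinely independent family in $\mathbb R^n$ if and only if the matrix
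$$\big(d_{0i}+d_{0j}-d_{ij}\big)_{1\le i,j\le n}$$
is positive definite. So, these arrays form an open convex set $\mathcal D$.

The segment from the array of $(u_i)$ to that of $(v_i)$ is a compact subset of $\mathcal D$, and every entry is nonincreasing along it. Divide it into sufficiently short pieces, and on each piece change the entries one at a time. We obtain a finite chain in $\mathcal D$ in which each step decreases just one entry $d_{ij}=d_{ji}$.

Consider such a step. Let $(w_k)$ realize the array before it and let $(w_k')$ realize the array after it. The families $(w_k)_{k\ne i}$ and $(w'_k)_{k\ne i}$ are congruent. Moving $(w_k')$ by an isometry, we may assume that $w_k'=w_k$ for $k\ne i$. Then $w_i'\ne w_i$, and all $w_k$ with $k\ne i$ lie in the half-space
$$\{z:|z-w_i'|\le|z-w_i|\}.$$
The fold onto this half-space fixes them and sends $w_i$ to $w_i'$.

Thus finitely many folds carry $(u_i)$ to a family congruent to $(v_i)$. One more isometry completes the proof. ∎

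**Theorem 3.2.** *Let $x_0,\dots,x_n\in\mathbb R^a$ and $y_0,\dots,y_n\in\mathbb R^b$ satisfy $|y_i-y_j|<|x_i-x_j|$ for $i\ne j$. Then some folding mapping of $\mathbb R^a$ into $\mathbb R^b$ sends each $x_i$ to $y_i$.*

*Proof.* We may assume that $n\ge1$. Choose a unit vector $e$ such that the numbers $t_i=x_i\cdot e$ are distinct, and renumber so that $t_0<\dots<t_n$. For small $\varepsilon>0$, define $L:\mathbb R^a\to\mathbb R^a\times\mathbb R^n$ by
$$Lx=\big(\sqrt{1-n\varepsilon^2}\,x,\ \varepsilon|x\cdot e-t_0|,\ \dots,\ \varepsilon|x\cdot e-t_{n-1}|\big).$$
Without the absolute values, this mapping is affine and nonexpansive. Taking the absolute value of one coordinate is a fold. So, $L$ is a folding mapping.

Put $u_i=Lx_i$. For $0\le k<n$, the function $(x\cdot e-t_k)^+$ is an affine function of $Lx$. It vanishes at $x_0,\dots,x_k$ and not at $x_{k+1}$. Hence $u_0,\dots,u_n$ are affinely independent.

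Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$ and put $v_i=(y_i,\varepsilon e_i)$. These points are also affinely independent. If $\varepsilon$ is small, then for $i\ne j$,
$$|v_i-v_j|^2=|y_i-y_j|^2+2\varepsilon^2\le(1-n\varepsilon^2)|x_i-x_j|^2\le|u_i-u_j|^2.$$
Identify the affine hulls of $(u_i)$ and $(v_i)$ isometrically with $\mathbb R^n$. Apply in turn $L$, the orthogonal projection onto the first hull, the mapping of Lemma 3.1, and the coordinate projection of the second hull into $\mathbb R^b$. This composition sends $x_i$ to $y_i$. ∎

## 4. Extension Theorems in Gaussian Spaces

The operation on functions which corresponds to a fold is polarization; see Baernstein and Taylor [4]. For connections between rearrangements and contractions, see Bianchi, Gardner, Gronchi and Kiderlen [9].

**Lemma 4.1.** *For every folding mapping $F:\mathbb R^a\to\mathbb R^b$, there exists a Markov mapping $\Gamma:L^1(\gamma_a)\to L^1(\gamma_b)$ such that $\Gamma\ell_x=\ell_{Fx}$ for all $x\in\mathbb R^a$.*

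*Proof.* The assertion is stable under composition. If $Fx=Mx+c$ is affine and nonexpansive, take $\Gamma f=U_Mf+\ell_c$. Since this covers translations, it remains to treat the fold onto a half-space $\{x:x\cdot e\ge0\}$ with $|e|=1$.

Let $\sigma$ be the reflection in $e^\perp$, and define
$$(\Gamma f)(\omega)=\begin{cases}f(\omega)\vee f(\sigma\omega),&\omega\cdot e\ge0,\\ f(\omega)\wedge f(\sigma\omega),&\omega\cdot e<0.\end{cases}$$
We have $\ell_x(\omega)-\ell_x(\sigma\omega)=2(x\cdot e)(\omega\cdot e)$. Hence $\Gamma\ell_x=\ell_x$ if $x\cdot e\ge0$, and $\Gamma\ell_x=\ell_{\sigma x}$ otherwise. That is, $\Gamma\ell_x=\ell_{Fx}$.

For convex $\Phi$ and real numbers $s,s',t,t'$, we have
$$\Phi\big((s\vee s')-(t\vee t')\big)+\Phi\big((s\wedge s')-(t\wedge t')\big)\le\Phi(s-t)+\Phi(s'-t').\tag{4.1}$$
Indeed, assume that $s\ge s'$. If $t\ge t'$, equality holds. If $t<t'$, then $s-t'$ and $s'-t$ lie between $s'-t'$ and $s-t$, and the two pairs have the same sum. So, (4.1) follows from convexity.

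Apply (4.1) to the values of $f$ and $g$ at $\omega$ and $\sigma\omega$, and integrate over $\{\omega\cdot e>0\}$. Since $\sigma$ preserves $\gamma_a$, we obtain (2.1). ∎

We can now prove the nonlinear form of second quantization.

**Theorem 4.2.** *Let $G\subset L^2(P)$ and $G'\subset L^2(P')$ be Gaussian spaces, let $D$ be a nonempty subset of $G$, and let $T:D\to G'$. Then the following are equivalent:*

(1) *$T$ is nonexpansive;*

(2) *$T$ extends to a Markov mapping $\Gamma:L^1(P)\to L^1(P')$;*

(3) *$T$ extends to a mapping $\Gamma:L^1(P)\to L^1(P')$ which preserves order and expectations.*

*Proof.* (1) ⇒ (2). Fix $x_0\in D$. Let $\alpha=(D_0,r)$, where $D_0$ is a finite subset of $D$ containing $x_0$ and $0<r<1$. Choose $L^2$-orthonormal bases $\xi=(\xi_1,\dots,\xi_a)$ of the span of $D_0$ and $\eta=(\eta_1,\dots,\eta_b)$ of the span of $TD_0$. These random vectors have laws $\gamma_a$ and $\gamma_b$.

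In these coordinates, $rT$ strictly decreases the distances between distinct points of $D_0$. By Theorem 3.2, it agrees on $D_0$ with a folding mapping. Let $\Lambda:L^1(\gamma_a)\to L^1(\gamma_b)$ be the Markov mapping given by Lemma 4.1. For $f\in L^1(P)$, write $\mathbb E(f\mid\xi)=\tilde f(\xi)$ and put
$$\Gamma_\alpha f=(\Lambda\tilde f)(\eta).$$
Then $\Gamma_\alpha$ is a composition of three Markov mappings, and $\Gamma_\alpha x=rTx$ for $x\in D_0$.

Direct the pairs $\alpha$ by increasing $D_0$ and $r$, and take an ultrafilter $\mathcal U$ containing all tails. For each $f$, we have
$$\Gamma_\alpha f-rTx_0\in O(f-x_0).$$
This set is weakly compact, so the weak limit $\Gamma f=\lim_{\mathcal U}\Gamma_\alpha f$ exists in $L^1(P')$. Clearly, $\Gamma=T$ on $D$. Since $O(f-g)$ is weakly closed, $\Gamma$ satisfies (2.1).

(2) ⇒ (3) was observed in Section 2.

(3) ⇒ (1). We use the argument of Crandall and Tartar [14]. For $x,y\in D$, we have $Tx\vee Ty\le\Gamma(x\vee y)$. Since $x,y,Tx,Ty$ are centered,
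$$\|Tx-Ty\|_1=2\,\mathbb E(Tx\vee Ty)\le2\,\mathbb E(x\vee y)=\|x-y\|_1.\qquad∎$$

From (3), we get $\max_iTx_i\le\Gamma(\max_ix_i)$ and hence
$$\mathbb E\max_iTx_i\le\mathbb E\max_ix_i.$$
This is the Sudakov–Fernique inequality; see [21]. Thus its hypothesis is equivalent to the existence of an order and expectation preserving mapping which carries one Gaussian process to the other.

Our extension involves choices. Unlike linear second quantization, it is not asserted to be canonical or to respect composition. It does retain hypercontractivity.

**Theorem 4.3.** *Let $G,G',D,T$ be as in Theorem 4.2, let $1<p\le q<\infty$, and put $\rho=\sqrt{(p-1)/(q-1)}$. Then the following are equivalent:*

(1) *$\|Tx-Ty\|_2\le\rho\|x-y\|_2$ for all $x,y\in D$;*

(2) *$T$ has a Markov extension $\Gamma$ such that $\|\Gamma f-\Gamma g\|_q\le\|f-g\|_p$ for all $f,g\in L^p(P)$.*

*Proof.* Assume (1). In the preceding proof, construct $\Lambda$ for $rT/\rho$ and then replace it by $U_{\rho I}\Lambda$. We still have $\Gamma_\alpha=rT$ on $D_0$. By Theorem 2.1, each $\Gamma_\alpha$ satisfies the inequality in (2). Closed balls of $L^q$ are closed and convex in $L^1$, so the inequality passes to the weak limit.

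Assume (2), and let $x,y\in D$. Taking $f=x+1/\varepsilon$ and $g=y$, we obtain
$$\|1+\varepsilon(Tx-Ty)\|_q\le\|1+\varepsilon(x-y)\|_p.$$
A centered normal variable $z$ satisfies
$$\|1+\varepsilon z\|_p=1+\tfrac12(p-1)\varepsilon^2\|z\|_2^2+o(\varepsilon^2).$$
Letting $\varepsilon\to0$ gives (1). ∎

## 5. Extension Theorems in $L^p$ Spaces

In this section, $1\le p<\infty$ and the measures $\mu,\nu$ are arbitrary. For $y=(y_1,\dots,y_n)\in L^p(\mu)^n$, let $m_y$ be the finite symmetric measure on $S^{n-1}$ such that
$$\int\varphi\,dm_y=\int_{\{y\ne0\}}\varphi\Big(\frac{y}{|y|}\Big)|y|^p\,d\mu\tag{5.1}$$
for all even continuous functions $\varphi$. In particular,
$$\Big\|\sum_i a_iy_i\Big\|_p^p=\int|a\cdot\theta|^p\,dm_y(\theta).\tag{5.2}$$

A *Hilbert subspace* of $L^p(\mu)$ is a closed subspace whose norm comes from an inner product. We call it *isotropic* if $m_y$ is invariant under the orthogonal group for every finite orthonormal family $y$ in it. By (5.2), this means that $m_y=\sigma_n$, where $\sigma_n$ is the invariant measure with $\int|\theta_1|^p\,d\sigma_n=1$.

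Gaussian spaces are isotropic. By (5.2) and Theorem 2.5, *every Hilbert subspace is isotropic when $p$ is not an even integer.*

The next lemma belongs to the linear theory of isometries; compare Hardin [16]. We include its proof.

**Lemma 5.1.** *Let $y\in L^p(\mu)^n$ and $z\in L^p(\nu)^n$ satisfy $m_y=m_z$. Then some linear contraction $L^p(\mu)\to L^p(\nu)$ sends each $y_i$ to $z_i$.*

*Proof.* Choose a Borel set $\Sigma\subset S^{n-1}$ containing exactly one point of each antipodal pair. On $\{y\ne0\}$, write $y=s\theta$, with $s$ real valued and $\theta$ taking values in $\Sigma$. The image of the finite measure $|s|^p\mu$ under $\theta$ is $m=2m_y|_\Sigma$.

Put $V_yg=s\,(g\circ\theta)$ on $\{y\neq0\}$ and $V_yg=0$ elsewhere. Then $V_y:L^p(m)\to L^p(\mu)$ is a linear isometry which sends the $i$th coordinate function to $y_i$. It has a contractive linear left inverse $W_y$, which sends $f$ to the conditional expectation of $f/s$ given $\theta$, with respect to $|s|^p\mu$. The required operator is $V_zW_y$. ∎

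**Theorem 5.2.** *Let $1\le p<\infty$, and let $Y\subset L^p(\mu)$ and $Z\subset L^p(\nu)$ be isotropic Hilbert subspaces. Then every nonexpansive mapping $T$ from a subset $D$ of $Y$ into $Z$ extends to a nonexpansive mapping of $L^p(\mu)$ into $L^p(\nu)$.*

*Proof.* Suppose first that $D$ is finite and nonempty. Choose orthonormal bases $y_1,\dots,y_a$ of its span and $z_1,\dots,z_b$ of the span of $TD$. Let $\omega_i$ and $\eta_j$ be the coordinate functions on $\mathbb R^a$ and $\mathbb R^b$. By Lemma 5.1, there are linear contractions
$$U:L^p(\mu)\to L^p(\gamma_a),\qquad V:L^p(\gamma_b)\to L^p(\nu)$$
with $Uy_i=\omega_i/c_p$ and $V(\eta_j/c_p)=z_j$.

The operator $U$ is isometric on the span of $D$. The restriction $V_0$ of $V$ to the span of the $\eta_j$ is an isometry onto the span of $TD$. So, $Ux\mapsto V_0^{-1}Tx$, $x\in D$, is nonexpansive between subsets of Gaussian spaces. Let $\Gamma$ be a Markov extension from Theorem 4.2. Then $V\Gamma U$ is a nonexpansive extension of $T$.

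For general $D$, take such extensions from all finite subsets containing a fixed point of $D$. They are pointwise bounded. Their pointwise weak\* limit along an ultrafilter containing the tails is a nonexpansive mapping into $L^p(\nu)^{**}$ which extends $T$. If $p>1$, we are done by reflexivity. If $p=1$, we compose with the contractive band projection of $L^1(\nu)^{**}$ onto $L^1(\nu)$. ∎

For $1<p<\infty$, $p\ne2$, there are no other subspaces with the Kirszbraun property.

**Theorem 5.3.** *Let $1<p<\infty$, $p\ne2$, and let $Y$ be a closed subspace of $E=L^p(\mu)$. Then the following are equivalent:*

(1) *$Y$ has the Kirszbraun property in $E$;*

(2) *$Y$ is an isotropic Hilbert subspace.*

*If $p$ is not an even integer, they are also equivalent to*

(3) *$Y$ is linearly isometric to a Hilbert space.*

*Proof.* By Theorem 5.2 and the remarks after (5.2), only (1) ⇒ (2) remains.

We first show that $Y$ is a Hilbert subspace, using strict convexity in the manner of [26]. Let $x,y\in Y$ be distinct with $\|x\|=\|y\|$. The mapping which fixes $0$ and interchanges $x$ and $y$ has a nonexpansive extension $S$. For $0\le t\le1$ and $w=(1-t)x+ty$, we have
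$$\|Sw-y\|\le t\|x-y\|,\qquad\|Sw-x\|\le(1-t)\|x-y\|.$$
Strict convexity of $E$ gives $Sw=tx+(1-t)y$. Hence
$$\|tx+(1-t)y\|\le\|(1-t)x+ty\|.$$
Replacing $t$ by $1-t$, we obtain equality, which is also true when $x=y$. Replacing $y$ by $-y$ and using homogeneity, we obtain the hypothesis of Theorem 2.4. So, $Y$ is a Hilbert subspace.

Next, let $y=(y_1,\dots,y_n)$ be orthonormal in $Y$, let $M$ be an orthogonal matrix, and put $z=My$. Since $m_z$ is the image of $m_y$ under $M$, it is enough to prove $m_z=m_y$.

The assignment $y_i\mapsto z_i$ defines a linear isometry of the span of the $y_i$. Apply (1) and Theorem 2.2 to it and to its inverse. We obtain linear contractions $U,V:E\to E$ with $Uy_i=z_i$ and $Vz_i=y_i$.

Let $X$ be the fixed point space of $VU$. It contains every $y_i$. Also, $U$ is isometric on $X$, since
$$\|x\|=\|VUx\|\le\|Ux\|\le\|x\|,\qquad\forall x\in X.$$
By the mean ergodic theorem, $X$ is the range of a contractive projection. By Theorem 2.3 (1), there is a linear isometry $\iota$ of some $L^p(\nu)$ onto $X$.

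We claim that every linear isometry $\kappa:L^p(\nu)\to E$ satisfies $m_{\kappa w}=m_w$ for all $w\in L^p(\nu)^n$. Let $w=\sum_k a_k1_{A_k}$, where $a_k\in\mathbb R^n\setminus\{0\}$ and the $A_k$ are finitely many disjoint sets of finite measure. By Theorem 2.3 (2), the functions $\kappa1_{A_k}$ have disjoint supports. So, for even continuous $\varphi$,
$$\int\varphi\,dm_{\kappa w}=\sum_k\varphi\Big(\frac{a_k}{|a_k|}\Big)|a_k|^p\,\|\kappa1_{A_k}\|_p^p=\int\varphi\,dm_w.$$
The integrand in (5.1) is a continuous function of the vector $y$, bounded by a multiple of $|y|^p$. So, the integral is continuous in the $L^p$ norm, and the claim follows by density.

Taking $w=\iota^{-1}y$, and then $\kappa=\iota$ and $\kappa=U\iota$, we get $m_y=m_w=m_z$. ∎

**Remark 5.4.** The restrictions on $p$ are necessary. Let $p\ge4$ be even, let $N>p/2$ be an integer, and let $Y\subset\ell^p_N$ be spanned by
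$$\big(\cos(\pi k/N)\big)_{0\le k<N}\quad\text{and}\quad\big(\sin(\pi k/N)\big)_{0\le k<N}.$$
Since $\cos^p\alpha$ is a trigonometric polynomial of degree $p/2$ in $2\alpha$, the sum $\sum_k\cos^p(\alpha-\pi k/N)$ does not depend on $\alpha$. Thus $Y$ is a Euclidean plane. Its measure $m_y$ has finite support, so $Y$ is not isotropic and fails the Kirszbraun property.

For $p=2$, every closed subspace has the property. For $p=1$, the non-Hilbert space $\ell^1_2$ has the property in itself, because it is isometric to $\ell^\infty_2$.

## 6. Four Resolvents

In analogy with [6], we call $B\subset L^1(P)\times L^1(P)$ *Markov accretive* if
$$u-u'\prec u-u'+r(v-v'),\qquad\forall(u,v),(u',v')\in B,\ r>0.\tag{6.1}$$

**Lemma 6.1.** *The following hold:*

(1) *If $\Gamma$ is a Markov mapping of $L^1(P)$ into itself and $c>0$, then $c(I-\Gamma)$ is Markov accretive and m-accretive in $L^1(P)$.*

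(2) *If $B$ is Markov accretive and $I+B$ is onto $L^1(P)$, then all resolvents of $B$ are Markov mappings. If, in addition, $B\cap(L^p\times L^p)$ is nonempty, then it is m-accretive in $L^p$.*

*Proof.* (1) Put $w=u-u'$, $w'=\Gamma u-\Gamma u'$ and $z=w+rc(w-w')$. Then $w=\beta z+(1-\beta)w'$, where $\beta=1/(1+rc)$. Since $w'\prec w$, every convex Lipschitz $\Phi$ satisfies
$$\mathbb E\Phi(w)\le\beta\,\mathbb E\Phi(z)+(1-\beta)\,\mathbb E\Phi(w).$$
So, $w\prec z$. The range condition follows by applying the contraction principle to $u\mapsto\beta f+(1-\beta)\Gamma u$.

(2) The operator $B$ is m-accretive in $L^1$, and (6.1) says that its resolvents $R_r$ are Markov. If $(a,b)\in B\cap(L^p\times L^p)$, then $R_rf-a\prec f-a-rb$. Hence $R_r$ maps $L^p$ into itself, which gives the assertion. ∎

In the rest of this section, $\Omega=\mathbb R^{\mathbb N}\times[0,1]$ carries the product $P$ of standard Gaussian measures and Lebesgue measure. We denote the Gaussian coordinates by $\xi_1,\xi_2,\dots$ and their closed span by $G$. As a measure space, $\Omega$ is isomorphic to $[0,1]$.

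**Theorem 6.2.** *Every monotone operator $A\subset G\times G$ is contained in a Markov accretive operator $B\subset L^1(P)\times L^1(P)$ such that $B\cap(L^p\times L^p)$ is m-accretive in $L^p(P)$ for every $1\le p<\infty$.*

*Proof.* By Zorn's lemma, we may assume that $A$ is maximal monotone in $G$. By Minty's theorem, $T_r=(I+rA)^{-1}$ is a nonexpansive mapping of $G$ into itself. Let $\Gamma_n$ be a Markov extension of $T_{1/n}$, and put
$$B_n=n(I-\Gamma_n),\qquad R_n=(I+B_n)^{-1}.$$
By Lemma 6.1, each $R=R_n$ satisfies
$$Rf-Rg\prec(1-r)(Rf-Rg)+r(f-g),\qquad\forall f,g\in L^1,\ r>0.\tag{6.2}$$
For $(a,b)\in A$, we have $B_n(a+b/n)=b$, and hence $R_n(a+b+b/n)=a+b/n$. So, $\|R_n(a+b)-a\|_2\le2\|b\|_2/n$. Therefore
$$\|R_nx-T_1x\|_2\to0,\qquad\forall x\in G.\tag{6.3}$$

It is enough to find $R:L^1(P)\to L^1(P)$ which satisfies (6.2) and equals $T_1$ on $G$. Indeed, $B=\{(Rf,f-Rf):f\in L^1(P)\}$ then contains $A$, and Lemma 6.1 (2) applies. Since $R$ occurs on both sides of (6.2), we use limits in distribution in place of weak limits.

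*Step 1. A limit space.* Let $\mathcal T$ be the countable set of formal expressions built from the symbols $1,\xi_1,\xi_2,\dots$ by sums, rational multiples, the operation $\vee$, and a unary symbol $\mathsf R$. For $s\in\mathcal T$, let $s_n$ be the function obtained by reading $\mathsf R$ as $R_n$.

The $R_n$ are nonexpansive in $L^2$, and $\{R_n0\}$ is bounded in $L^2$ by (6.3). By induction on $s$, we have $\sup_n\|s_n\|_2<\infty$. So, the laws of $(s_n)_{s\in\mathcal T}$ on $\mathbb R^{\mathcal T}$ are tight. Passing to a subsequence, we may assume that they converge weakly to a probability measure $P'$.

Let $\bar s$ be the coordinate function indexed by $s$. Since second moments are bounded, $\bar s\in L^2(P')$ and
$$\mathbb E\,\Psi(s_n,\dots,t_n)\to\mathbb E\,\Psi(\bar s,\dots,\bar t)\tag{6.4}$$
for every Lipschitz function $\Psi$ of finitely many variables.

By (6.4), the assignment $s\mapsto\bar s$ respects $1$, sums, rational multiples and $\vee$, almost surely. Hence the closure of $\{\bar s:s\in\mathcal T\}$ in $L^1(P')$ is a closed vector sublattice which contains the constants and generates the $\sigma$-algebra. It is therefore all of $L^1(P')$. The $\bar\xi_i$ are independent standard normal variables, so $\xi_i\mapsto\bar\xi_i$ extends to a linear isometry $x\mapsto\bar x$ on $G$.

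*Step 2. The limit resolvent.* Put $R\bar s=\overline{\mathsf Rs}$. By (6.4), the relations (6.2) for $R_n$ pass to the limit. The case $r=1$ shows that $R$ is well defined and nonexpansive in $L^1$. It extends by continuity to $L^1(P')$, and (6.2) still holds.

If $x,y$ are finite rational combinations of the $\xi_i$, then (6.3) and (6.4) give
$$\|R\bar x-\bar y\|_1=\lim_{n\to\infty}\|R_nx-y\|_1=\|T_1x-y\|_1.$$
Letting $y\to T_1x$, we get $R\bar x=\overline{T_1x}$. By continuity, this holds for all $x\in G$.

*Step 3. Return to $\Omega$.* Put $\Omega'=\mathbb R^{\mathcal T}\times[0,1]$, with the product of $P'$ and Lebesgue measure. Let $R$ act pointwise on $L^1(\Omega')=L^1([0,1];L^1(P'))$. By integration, (6.2) persists. We also still have $R\bar x=\overline{T_1x}$.

Let $\zeta:\Omega'\to\mathbb R$ be a Borel isomorphism, and let $F(\bar\xi,\cdot)$ be the conditional distribution function of $\zeta$ given $\bar\xi=(\bar\xi_i)$. The last coordinate of $\Omega'$ is a function of $\zeta$, and it is uniform and independent of $\bar\xi$. So, the conditional law of $\zeta$ has no atoms. It follows that $\tau=F(\bar\xi,\zeta)$ is uniform and independent of $\bar\xi$, and that
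$$\zeta=\inf\{t:F(\bar\xi,t)\ge\tau\}\quad\text{almost surely}.$$
Thus $(\bar\xi,\tau)$ has law $P$ and generates the $\sigma$-algebra of $\Omega'$ up to null sets. The mapping $f\mapsto f(\bar\xi,\tau)$ is a linear, distribution preserving bijection of $L^1(P)$ onto $L^1(\Omega')$ which sends $x\in G$ to $\bar x$. Transporting $R$ by this bijection completes the proof. ∎

If $A$ is maximal, then $(I+rB)^{-1}$ extends $(I+rA)^{-1}$ for every $r>0$. So, every proximal point sequence in a separable Hilbert space occurs, up to a constant factor in the norm, as a proximal point sequence of order preserving accretive resolvents in $L^p[0,1]$. The factor $[0,1]$ of $\Omega$ was used in Step 3. We do not know whether it can be omitted.

**Theorem 6.3.** *Let $1<p<\infty$ and $E=L^p(P)$. Let $D$ be a nonempty subset of $G$, and let $T:D\to G$ satisfy one of (1.1)–(1.4) for all $x,y\in D$. Then $T$ is a restriction of an accretive resolvent, of a metric resolvent, of a relative resolvent, and of a generalized resolvent on $E$.*

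*Proof.* For $x,y\in G$, differentiating $\frac12\|y+tx\|_p^2$ at $t=0$ gives $\langle x,Jy\rangle=c_p^2\,\mathbb E(xy)$. So, the four inequalities coincide for $T$. They say that $\{(Tx,x-Tx):x\in D\}$ is monotone in $G$. The accretive case now follows from Theorem 6.2.

By (1.2), (1.3) and (1.4), respectively, the sets
$$\{(Tx,J(x-Tx))\},\qquad\{(Tx,Jx-JTx)\},\qquad\{(JTx,x-Tx)\},$$
with $x$ ranging over $D$, are monotone. Take maximal monotone extensions. Their metric, relative and generalized resolvents with $r=1$ send $x\in D$ to $Tx$. ∎

## 7. Nonlinear Retractions

For subdifferentials there is an explicit construction, valid for every Gaussian space $G\subset L^2(P)$.

Let $\mathcal C$ be the linear space of functions $f=F(\xi_1,\dots,\xi_n)$, where $\xi_1,\dots,\xi_n$ are orthonormal in $G$ and $F$ is a $C^1$ function with bounded gradient. The Gaussian gradient of $f$ is the bounded $G$-valued random variable
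$$\nabla f(\omega)=\sum_i\partial_iF(\xi_1(\omega),\dots,\xi_n(\omega))\,\xi_i.$$
It does not depend on the representation of $f$. Integration by parts gives $\mathbb E\nabla f=\pi f$, where $\pi$ is the orthogonal projection of $L^2(P)$ onto $G$; see [18, Chapter 15].

Let $\psi:G\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Consider the convex functional equal to $\mathbb E\psi(\nabla f)$ on $\mathcal C$ and to $\infty$ elsewhere. We denote its lower semicontinuous envelope on $L^2(P)$ by $\hat\psi$.

**Theorem 7.1.** *The functional $\hat\psi$ is proper and extends $\psi$. Its subdifferential in $L^2(P)$ is Markov accretive, and*
$$(I+r\partial\hat\psi)^{-1}x=(I+r\partial\psi)^{-1}x,\qquad\forall x\in G,\ r>0.$$

*Proof.* Jensen's inequality and lower semicontinuity give $\hat\psi(f)\ge\psi(\pi f)$. Since $\nabla x=x$ for $x\in G$, equality holds on $G$. For $x\in G$, we therefore have
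$$r\hat\psi(f)+\tfrac12\|f-x\|_2^2\ge r\psi(\pi f)+\tfrac12\|\pi f-x\|_2^2,$$
with equality for $f\in G$. This proves the formula for the resolvents.

For accretivity, we follow the method of [6]. Let $h\in C^1(\mathbb R)$ with $0\le h'\le1$, and let $u,v\in\mathcal C$. With $t=h'(u-v)$, the gradients of $u-h(u-v)$ and $v+h(u-v)$ are $(1-t)\nabla u+t\nabla v$ and $t\nabla u+(1-t)\nabla v$. Using convexity of $\psi$ and then passing to the envelope, we obtain
$$\hat\psi\big(u-h(u-v)\big)+\hat\psi\big(v+h(u-v)\big)\le\hat\psi(u)+\hat\psi(v),\qquad\forall u,v\in L^2(P).\tag{7.1}$$
If $a\in\partial\hat\psi(u)$ and $b\in\partial\hat\psi(v)$, then (7.1) gives $\mathbb E[(a-b)h(u-v)]\ge0$.

Let $\Phi$ be a convex $C^2$ function with $\Phi'$ and $\Phi''$ bounded. Taking for $h$ a positive multiple of $\Phi'$, we get
$$\mathbb E\Phi\big(u-v+r(a-b)\big)\ge\mathbb E\Phi(u-v)+r\,\mathbb E[(a-b)\Phi'(u-v)]\ge\mathbb E\Phi(u-v).$$
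Every convex Lipschitz function is a uniform limit of such functions $\Phi$. So, (6.1) holds. ∎

A *$\sigma$-lattice* $\mathcal L$ is a family of events which contains the empty set and the whole space and is closed under countable unions and intersections. Following Brunk [11], the conditional expectation $\mathbb E(\cdot\mid\mathcal L)$ is the metric projection of $L^2(P)$ onto
$$L^2(\mathcal L)=\{f\in L^2(P):\{f>t\}\in\mathcal L,\ \forall t\in\mathbb R\}.$$

**Theorem 7.2.** *Let $C$ be a nonempty closed convex subset of $G$. Then the metric projection $P_C$ of $G$ onto $C$ extends to a Markov mapping $Q$ whose restriction to $L^p(P)$ is a sunny nonexpansive retraction for every $1\le p<\infty$. If $C$ is a cone, then $Q=\mathbb E(\cdot\mid\mathcal L)$ on $L^2(P)$ for a $\sigma$-lattice $\mathcal L$. If $C$ is a subspace, then $\mathcal L$ is a $\sigma$-algebra.*

*Proof.* Let $\psi$ be zero on $C$ and $\infty$ elsewhere. Then $\hat\psi$ is the corresponding function for the $L^2$ closure $\hat C$ of $\{f\in\mathcal C:\nabla f\in C\text{ a.s.}\}$. By Theorem 7.1, the metric projection onto $\hat C$ extends $P_C$ and satisfies (2.1) on $L^2$. So, it extends by continuity to a Markov mapping $Q$ on $L^1$, which maps each $L^p$, $p<\infty$, into itself. The identity $Q(Qf+t(f-Qf))=Qf$, $t\ge0$, holds on $L^2$ and hence on $L^1$. This proves the first assertion.

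Suppose that $C$ is a cone. Then $\hat C$ is a closed convex cone containing the constants. Letting $h(t)$ tend uniformly to $t^+$ in (7.1), we see that $\hat C$ is a lattice. Hence $\mathcal L=\{A:1_A\in\hat C\}$ is a $\sigma$-lattice. If $f\in\hat C$, then
$$1_{\{f>t\}}=\lim_{n\to\infty}\big(1\wedge n(f-t)^+\big)\in\hat C.$$
Conversely, each $f\in L^2(\mathcal L)$ is a limit of finite sums $c+\sum_ka_k1_{\{f>t_k\}}$ with $a_k\ge0$. Thus $\hat C=L^2(\mathcal L)$. If $C$ is a subspace, so is $\hat C$, and $\mathcal L$ is closed under complements. ∎

Burkholder and Chow [12] proved that alternating conditional expectations of an $L^2$ function with respect to two $\sigma$-algebras converge almost surely. This fails as soon as one of them is replaced by a $\sigma$-lattice.

**Corollary 7.3.** *On $[0,1]$ with Lebesgue measure, there exist a $\sigma$-algebra $\mathcal F$, a $\sigma$-lattice $\mathcal L$ and a centered normal variable $f_0$ such that the sequence*
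$$f_{n+1}=\mathbb E\big(\mathbb E(f_n\mid\mathcal F)\mid\mathcal L\big)$$
*does not converge in probability.*

*Proof.* Take an infinite dimensional Gaussian space $G\subset L^2[0,1]$. By Hundal's theorem [17], $G$ contains a closed linear hyperplane $C_1$, a closed convex cone $C_2$ and a point $f_0$ such that $(P_{C_2}P_{C_1})^nf_0$ does not converge in norm. Let $\mathcal F$ and $\mathcal L$ correspond to $C_1$ and $C_2$ as in Theorem 7.2. Then $f_n=(P_{C_2}P_{C_1})^nf_0$. In a Gaussian space, convergence in probability implies convergence in norm. This completes the proof. ∎

## References

1. R. Alexander, Lipschitzian mappings and total mean curvature of polyhedral surfaces I, *Trans. Amer. Math. Soc.*, **288** (1985), 661-678.
2. T. Andô, Contractive projections in $L_p$ spaces, *Pacific J. Math.*, **17** (1966), 391-405.
3. K. Aoyama, F. Kohsaka and W. Takahashi, Three generalizations of firmly nonexpansive mappings: Their relations and continuity properties, *J. Nonlinear Convex Anal.*, **10** (2009), 131-147.
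4. A. Baernstein II and B. A. Taylor, Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, *Duke Math. J.*, **43** (1976), 245-268.
5. K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geom. Funct. Anal.*, **2** (1992), 137-172.
6. Ph. Bénilan and M. G. Crandall, Completely accretive operators, in: *Semigroup Theory and Evolution Equations*, Marcel Dekker, New York, 1991, pp. 41-75.
7. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence, 2000.
8. S. J. Bernau and H. E. Lacey, The range of a contractive projection on an $L_p$-space, *Pacific J. Math.*, **53** (1974), 21-41.
9. G. Bianchi, R. J. Gardner, P. Gronchi and M. Kiderlen, Rearrangement and polarization, *Adv. Math.*, **374** (2020), 107380.
10. U. Brehm, Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$, *J. Geom.*, **16** (1981), 187-193.
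11. H. D. Brunk, Conditional expectation given a $\sigma$-lattice and applications, *Ann. Math. Statist.*, **36** (1965), 1339-1350.
12. D. L. Burkholder and Y. S. Chow, Iterates of conditional expectation operators, *Proc. Amer. Math. Soc.*, **12** (1961), 490-495.
13. A. Cernès, Ensembles maximaux accrétifs et m-accrétifs, *Israel J. Math.*, **19** (1974), 335-348.
14. M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.*, **78** (1980), 385-390.
15. F. A. Ficken, Note on the existence of scalar products in normed linear spaces, *Ann. of Math.*, **45** (1944), 362-366.
16. C. D. Hardin, Jr., Isometries on subspaces of $L^p$, *Indiana Univ. Math. J.*, **30** (1981), 449-465.
17. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.
18. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.
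19. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77-108.
20. J. Lamperti, On the isometries of certain function-spaces, *Pacific J. Math.*, **8** (1958), 459-466.
21. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.
22. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341-346.
23. A. Naor, Y. Peres, O. Schramm and S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, *Duke Math. J.*, **134** (2006), 165-197.
24. E. Nelson, The free Markoff field, *J. Funct. Anal.*, **12** (1973), 211-227.
25. A. Neyman, Representation of $L_p$-norms and isometric embedding in $L_p$-spaces, *Israel J. Math.*, **48** (1984), 129-138.
26. S. O. Schönbeck, Extension of nonlinear contractions, *Bull. Amer. Math. Soc.*, **72** (1966), 99-101.
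27. W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.
28. W. Takahashi and J.-C. Yao, Nonlinear operators of monotone type and convergence theorems with equilibrium problems in Banach spaces, *Taiwanese J. Math.*, **15** (2011), 787-818.
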